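# Nowhere analytic Page curve of translationally invariant free-fermion chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume-law coefficient of the average entanglement entropy is known in closed form for random pure states and for random fermionic Gaussian states. For the plane-wave eigenstates of free fermions on a ring, it has been an open question whether this coefficient is even analytic in the subsystem fraction $f$. We prove that, for a block of consecutive sites and any filling $0<n<1$, it is analytic on no interval and satisfies no algebraic differential equation. We also determine its singularities away from the points $f=n$ and $f=1-n$. For rational $n$, which includes the average over all eigenstates, every other fraction $f=p/q$ in lowest terms is a transition point. The first $2q-2$ derivatives are continuous there, and the next one jumps downward by a nonzero amount. We express the jump through the $q$th moment of a scattering amplitude of a random sine-kernel determinant.

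## I. INTRODUCTION

### A. Page curves and their singular points

When a subsystem occupies a finite fraction $f$ of a many-body system, the entanglement entropy of a typical highly excited state is usually proportional to the volume $V$. The coefficient, regarded as a function of $f$, is called the Page curve.

Two such curves are known exactly. They were reviewed and extended by Bianchi, Hackl, Kieburg, Rigol, and Vidmar [1]. For general pure states the curve is piecewise linear, with a kink at $f=\frac12$ [2]. For random fermionic Gaussian states at filling $n$ it is piecewise elementary, and its third derivative jumps at $f=n$ and $f=1-n$ [1,3]. Reference [1] traces the anomalous subleading terms of the entropy to these few singular points.

### B. Translational invariance

Much less is known about the simplest local Hamiltonian, that of free fermions on a ring. Vidmar *et al.* [4] showed that its average eigenstate entanglement entropy obeys a volume law with a submaximal coefficient. Numerically they found $0.5378\,V_A\ln 2$ at $f=\frac12$. This curve was conjectured to be universal among translationally invariant quadratic models [5], and it serves as the benchmark for interacting integrable chains [7]. Finding its exact form is listed as an open problem in Ref. [1], and recent work still relies on bounds and numerics [8].

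The closest earlier work is that of Hackl *et al.* [6]. They expanded the entropy in moments of the correlation matrix and encountered piecewise polynomials in $f$. They could not exclude that the nonanalytic pieces cancel in the full series, and left the analyticity of the curve open.

We show that the curve is nowhere analytic. For the average over all eigenstates, its fifth derivative jumps at $f=\frac13$, its seventh at $f=\frac14$, its ninth at $f=\frac15$ and $\frac25$, and so on for every fraction other than $\frac12$.

### C. Outline

Section II defines the ensemble and states the results. Section III relates the entropy to a random determinant and states two propositions about it. Section IV derives the results from them. The technical proofs are given in Appendices A–D.

## II. TRANSLATIONALLY INVARIANT GAUSSIAN STATES

### A. Statistical ensemble of states

Consider a translationally invariant hopping Hamiltonian for spinless fermions on a ring of $V$ sites. The Slater determinants of plane waves form an eigenbasis. They are labeled by the occupations $D_x\in\{0,1\}$ of the momenta $2\pi x/V$.

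Let $A$ consist of $V_A$ consecutive sites. In the momentum basis, up to a diagonal unitary, the projector onto $A$ is
$$
P_{xy}=\frac{\sin[\pi V_A(x-y)/V]}{V\sin[\pi(x-y)/V]} .
$$
With $D=\mathrm{diag}(D_x)$, the entanglement entropy is [9]
$$
S_A=\operatorname{Tr}h(PDP),\qquad h(y)=-y\ln y-(1-y)\ln(1-y).
$$

We take the $D_x$ independent with mean $n\in(0,1)$, and denote their cumulants by $\kappa_j$. This is the weighted average over particle-number sectors of Ref. [1]. The case $n=\frac12$ is the uniform average over all $2^V$ basis states. We define
$$
s_{\rm T}(f)=\lim_{V\to\infty,\ V_A/V\to f}\frac{\mathbb E\,S_A}{V}. \tag{1}
$$

Appendix A shows that the limit exists and is the same at fixed particle number $N$ with $N/V\to n$. It also shows that the function for $n=\frac12$ describes chains with pairing whose Bogoliubov coefficients are piecewise continuous, such as the fermionic XY chain.

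### B. Average and its singularities

**Theorem 1.** *Let $0<n<1$ and $f_0\in(0,1)\setminus\{n,1-n\}$.*

*(i) If $f_0$ is irrational, then for every $k$ there is a neighborhood of $f_0$ on which $s_{\rm T}$ is $C^k$.*

*(ii) If $f_0=p/q$ in lowest terms, there is a finite $a_{p/q}\ge0$ such that*
$$
s_{\rm T}(f)=-\frac{a_{p/q}}{2\,(2q-1)!}\Big|f-\frac pq\Big|^{2q-1}+g(f), \tag{2}
$$
*where $g$ is $C^{2q-1}$ near $f_0$.*

*(iii) If $n$ is rational, then $a_{p/q}>0$ for every such fraction. If $n$ is irrational, then $a_{p/q}>0$ whenever $\kappa_q\neq0$.*

Thus the derivative of order $2q-1$ drops by $a_{p/q}$ at $f=p/q$. A formula for the jump is given in Eq. (13).

**Corollary 2.** *For every $0<n<1$, the function $s_{\rm T}$ is real analytic on no open subinterval of $(0,1)$. On no such interval does it satisfy an equation $Q(f,s_{\rm T},\dots,s_{\rm T}^{(r)})=0$ with a nonzero polynomial $Q$.*

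## III. RELATION TO A RANDOM SINE-KERNEL DETERMINANT

### A. Definitions and exact identities

We start from the integral representation
$$
h(y)=\int_{\mathbb R}\big[\ln(1-y+ye^\lambda)-\lambda y\big]\,d\mu(\lambda),\qquad d\mu=\frac{d\lambda}{4\sinh^2(\lambda/2)}, \tag{3}
$$
which is a form of the Klich–Levitov relation [10]. The half-line $\lambda>0$ gives $-y\ln y$, as one sees by substituting $e^\lambda=1+1/t$. The other half-line follows from $y\to1-y$.

In the thermodynamic limit $P$ becomes the projector on $\ell^2(\mathbb Z)$ with kernel
$$
K(z,z')=\frac{\sin\pi f(z-z')}{\pi(z-z')} .
$$
A *field* is a finitely supported real sequence $(\xi_x)$. With $W=e^\xi-1$ and $u(z)=e^{i\pi fz}$, we set
$$
\begin{gathered}
\mathcal L=\ln\det(1+KW),\qquad \mathcal L_c=\mathcal L-\sum_xK_{xx}\xi_x,\qquad T=W(1+KW)^{-1},\\
\mathcal R=K-KTK,\qquad \varphi=(1-KT)u,\qquad b=u^{\mathsf T}Tu,\\
\Pi_{xy}=e^{\xi_x/2}\mathcal R(x,y)e^{\xi_y/2},\qquad \psi_x=e^{\xi_x/2}\varphi(x).
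\end{gathered}
$$
The matrix $T$ is real, symmetric, and finitely supported, so $\mathcal R$ and $\varphi$ are entire functions. Writing $T=W-WK^{1/2}(1+K^{1/2}WK^{1/2})^{-1}K^{1/2}W$ gives
$$
\|T\|\le 2e^{3\|\xi\|_\infty}. \tag{4}
$$
This bound holds for any kernel $0\le K\le1$.

We need the standard identities for integrable kernels [11]. Let $X$ be multiplication by $x$, and let $\partial_y=\partial/\partial\xi_y$. Directly from the definitions,
$$
\begin{gathered}
\partial_fK=\tfrac12(u\bar u^{\mathsf T}+\bar uu^{\mathsf T}),\qquad i\pi[X,K]=\tfrac12(u\bar u^{\mathsf T}-\bar uu^{\mathsf T}),\\
\partial_fT=-T(\partial_fK)T,\qquad [X,T]=-T[X,K]T,\\
\partial_yT=e^{\xi_y}(1-TK)|y\rangle\langle y|(1-KT).
\end{gathered}
$$
Also, $K^2=K$ holds for complex outer arguments. With $\varphi^\#(z)=\overline{\varphi(\bar z)}$, substitution gives
$$
\begin{gathered}
2\pi i(z-z')\mathcal R(z,z')=\varphi(z)\varphi^\#(z')-\varphi^\#(z)\varphi(z'),\\
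\sum_y\mathcal R(z,y)e^{\xi_y}\mathcal R(y,z')=\mathcal R(z,z').
\end{gathered}\tag{5}
$$
In particular, $\Pi$ is the orthogonal projector onto $e^{\xi/2}\operatorname{Ran}K$, and
$$
i\pi(x-y)\Pi_{xy}=\tfrac12(\psi_x\bar\psi_y-\bar\psi_x\psi_y). \tag{6}
$$
The derivatives with respect to the field are
$$
\begin{gathered}
\partial_y\mathcal L=\Pi_{yy},\qquad \partial_yb=\psi_y^2,\qquad \partial_y\varphi(z)=-e^{\xi_y/2}\mathcal R(z,y)\psi_y,\\
\partial_y\psi_x=\tfrac12\delta_{xy}\psi_x-\Pi_{xy}\psi_y,\\
\partial_y\Pi_{xx'}=\tfrac12(\delta_{xy}+\delta_{x'y})\Pi_{xx'}-\Pi_{xy}\Pi_{yx'}.
\end{gathered}\tag{7}
$$
The derivatives with respect to $f$ are
$$
\partial_f\Pi_{xy}=\tfrac12(\psi_x\bar\psi_y+\bar\psi_x\psi_y),\qquad \partial_f\psi_x=i\pi x\psi_x-b\bar\psi_x,\qquad \partial_f^2\mathcal L=-|b|^2. \tag{8}
$$

Finally, suppose the field and all arguments are translated by one site. Then $\Pi$ is unchanged, $\varphi$ and $\psi$ are multiplied by $e^{i\pi f}$, and $b$ is multiplied by $e^{2\pi if}$.

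### B. Delocalization

Fix a compact interval $I\subset(0,1)\setminus\{n,1-n\}$ and a constant $M\ge2$. From now on $f\in I$ and $|\lambda|\le\ln V$.

A *profile* is a smooth function $\chi:\mathbb R\to[0,1]$, supported in an interval $\Lambda$ of length at most $V^M$, with $|\chi^{(j)}|\le C_jV^{-j/2}$ for all $j$. We consider the random field
$$
\xi_x=\lambda\chi(x)D_x .
$$
A *modification* of it replaces at most $M$ of its values in $\Lambda$ by arbitrary numbers in $[-M\ln V,M\ln V]$.

We use three conventions, all uniform in $f$, $\lambda$, and $\chi$:

- $F\prec G$ means that $|F|\le C_\epsilon V^\epsilon G$ for every $\epsilon>0$.
- A quantity is *negligible* if it is $O(V^{-k})$ for every $k$.
- An event has *overwhelming probability* if its complement has negligible probability.

**Proposition 3.** *For every $\epsilon>0$, with overwhelming probability, the field $\lambda\chi D$ and all its modifications satisfy $\sup_x|\psi_x|\le V^\epsilon$.*

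The function $\varphi$ is an analog of an orthonormal polynomial for the weight $e^\xi$, so this is an estimate of Steklov type. Such estimates fail for general deterministic weights [12]. They have been studied for random recursion coefficients [13]. Here it is the weights that are independent, and their ratio may be as large as $V$.

The proof, in Appendix B, combines hole filling [14] with concentration of measure. We borrow this strategy from quantitative stochastic homogenization [15].

### C. Resonances

Take a *standard profile*, equal to $1$ on $[1,V]$ and supported in $[-\sqrt V,V+\sqrt V]$. Define
$$
\Phi=\mathbb E\mathcal L,\qquad s_V(f)=\frac1V\int_{|\lambda|\le\ln V}\mathbb E\mathcal L_c\,d\mu .
$$
Appendix A shows that
$$
\sup_f|s_V(f)-s_{\rm T}(f)|\le CV^{-1/36}. \tag{9}
$$

**Proposition 4.** *For the standard profile the following hold.*

*(i) If $r\ge2$ and $I$ contains no fraction with denominator at most $r/2$, then $\partial_f^r\Phi\prec\lambda^2V$.*

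*(ii) If $I$ is a sufficiently small interval around a reduced fraction $p/q\notin\{n,1-n\}$, then*
$$
\partial_f^{2q}\Phi+q^{2q-1}|\mathbb Eb^q|^2\prec\lambda^2V. \tag{10}
$$
*Moreover, $\partial_\lambda^j|\mathbb Eb^q|^2\prec V^2$ for every $j$, and $\lambda^{-2}|\mathbb Eb^q|^2$ is negligible for $|f-p/q|\ge V^{-1/4}$.*

The proof is given in Appendices C and D. Heuristically, the mechanism resembles umklapp scattering at commensurate filling [19]. Two groups of momenta at distance $L$ contribute a term proportional to $L^{-2q}\cos(2\pi qfL)\,|\mathbb Eb^q|^2$. Summing it over $L$ produces the power in Eq. (2).

## IV. RESOLVING THE SINGULARITIES

### A. Regularity and jumps

Let $\Delta_\tau^r$ be the centered difference of order $r$ and step $\tau$. We use two classical facts [18]. First,
$$
\Delta_\tau^rg(f)=\tau^{r-1}\int B_r\Big(\frac{f'-f}{\tau}\Big)g^{(r)}(f')\,df', \tag{11}
$$
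where for $r\ge2$ the B-spline $B_r$ is a compactly supported Lipschitz probability density with $B_r(0)>0$. Second, a continuous function with $\Delta_\tau^rg=O(\tau^{r-1/2})$ uniformly on an interval is $C^{r-1}$ in its interior.

Consider $f_0=p/q$, and put
$$
\beta_V(f)=\frac{q^{2q-1}}V\int_{|\lambda|\le\ln V}|\mathbb Eb^q|^2d\mu\ \ge0,\qquad a_V=\int_I\beta_V\,df .
$$
The difference $\mathcal L-\mathcal L_c$ is linear in $f$, and $\int\lambda^2d\mu<\infty$. Hence Proposition 4 gives $s_V^{(2q)}+\beta_V\prec1$. It also shows that $\beta_V$ is negligible outside $|f-f_0|\le V^{-1/4}$.

Choose any integer $V$ between $\tau^{-72q}$ and $2\tau^{-72q}$. The error in Eq. (9) is then $O(\tau^{2q})$, and $V^{-1/4}\le\tau^2$. Equation (11) yields, uniformly near $f_0$,
$$
\tau^{1-2q}\Delta_\tau^{2q}s_{\rm T}(f)=-a_V\Big[B_{2q}\Big(\frac{f_0-f}\tau\Big)+O(\tau)\Big]+O(\tau^{1/2}). \tag{12}
$$

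The left side does not depend on $V$. Setting $f=f_0$, we find for $V\le V'\le2V$ that
$$
|a_{V'}-a_V|\le C(1+a_V)V^{-1/(144q)} .
$$
Summing over dyadic scales shows that $a_V$ is bounded and converges at a polynomial rate:
$$
a_{p/q}=\lim_{V\to\infty}\frac{q^{2q-1}}V\int_Idf\int_{|\lambda|\le\ln V}|\mathbb Eb^q|^2d\mu,\qquad a_V=a_{p/q}+O\big(V^{-1/(144q)}\big). \tag{13}
$$

The singular term in Eq. (2) has $2q$th derivative $-a_{p/q}\,\delta(f-f_0)$. By Eqs. (11)–(13), the remainder satisfies $\Delta_\tau^{2q}g=O(\tau^{2q-1/2})$. It is continuous by Eq. (9), so it is $C^{2q-1}$. This proves Theorem 1(ii).

For irrational $f_0$ and any $r$, Proposition 4(i) applies on a small interval. The same argument without $\beta_V$ gives $\Delta_\tau^rs_{\rm T}=O(\tau^{r-1/2})$. This proves Theorem 1(i).

### B. Nonvanishing of the jumps

The integrand in Eq. (13) is nonnegative, so small values of $\lambda$ suffice for a lower bound. We restrict to the window $|f-p/q|\le1/(100qV)$.

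Suppose that, for some $k$, the coefficient of $\lambda^k$ in $\mathbb Eb^q$ has modulus at least $cV$ in this window, and that all lower coefficients are negligible. By Taylor's theorem and Proposition 4,
$$
|\mathbb Eb^q|^2\ge\tfrac12c^2\lambda^{2k}V^2\qquad\text{for }V^{-\epsilon}\le\lambda\le2V^{-\epsilon}
$$
and large $V$. Thus $a_V\ge c'V^{-2k\epsilon}$ for every $\epsilon>0$. In view of the rate in Eq. (13), this forces $a_{p/q}>0$. It remains to find such a $k$.

Expanding $T$ gives $b=\lambda b_1+\lambda^2b_2+O(\lambda^3)$, where
$$
b_1=\sum_x\chi(x)D_xu(x)^2,\qquad b_2=\sum_{x,y}\chi(x)\chi(y)D_xD_y\big(\tfrac12\delta_{xy}-K_{xy}\big)u(x)u(y).
$$
Put $\Sigma_j=\sum_x\chi(x)^je^{2\pi iqfx}$. In the window, $|\Sigma_j|\ge V/2$.

The $j$th cumulant of $b_1$ is $\kappa_j\sum_x\chi(x)^je^{2\pi ijfx}$. For $0<j<q$ it is negligible, by repeated summation by parts. Hence $\mathbb Eb_1^q=\kappa_q\Sigma_q$ up to a negligible error, and $k=q$ works whenever $\kappa_q\ne0$.

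*Rational $n\ne\frac12$.* The Bernoulli cumulants are
$$
\kappa_q=n(1-n)^{q-1}E_{q-1}\Big(-\frac n{1-n}\Big),
$$
where $E_1=1$, $E_2=1+t$, $E_3=1+4t+t^2,\dots$ are the Eulerian polynomials. They are monic, with integer coefficients and constant term $1$. Their only possible negative rational root is therefore $-1$. So $\kappa_q\neq0$ for every $q$.

*Half filling.* The product formula for $\cosh$ gives $\kappa_j=0$ for odd $j\ge3$, and
$$
\kappa_{2l}=(-1)^{l-1}\,2\,(2l-1)!\,\pi^{-2l}Z(2l),\qquad Z(s)=1+3^{-s}+5^{-s}+\cdots. \tag{14}
$$
This settles even $q$.

For odd $q$, the coefficient of $\lambda^q$ is negligible, and the next one is $q\,\mathbb E[b_1^{q-1}b_2]$. Expand it in joint cumulants of $D_x$, $D_y$, and the $q-1$ copies of $b_1$. A block containing only copies of $b_1$ is negligible. What remains is the partition with a single block, and those in which $j$ copies join $D_x$ while the others join $D_y$. The latter have total weight
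$$
t_j=\binom{q-1}j\kappa_{j+1}\kappa_{q-j},
$$
which vanishes unless $j\in\{1,3,\dots,q-2\}$.

For these $j$, the sequence $\chi^{j+1}u^{2j+1}$ is concentrated at the frequency $(j+\frac12)f$. This frequency is separated from the band edges $\pm f/2$ modulo $1$. Up to a negligible error, $K$ therefore multiplies the sequence by a number $\varepsilon_j\in\{0,1\}$.

Differentiating $\tanh'=1-\tanh^2$ repeatedly at $0$ gives $\sum_jt_j=-\kappa_{q+1}$. Up to a negligible error, we obtain
$$
\begin{aligned}
q\,\mathbb E[b_1^{q-1}b_2]&=q\Sigma_{q+1}\Big[\kappa_{q+1}\big(\tfrac12-f\big)+\sum_jt_j\big(\tfrac12-\varepsilon_j\big)\Big]\\
&=\kappa_{q+1}\Sigma_{q+1}\Big[\sum_j\alpha_j\varepsilon_j-qf\Big].
\end{aligned}
$$
Here, by Eq. (14),
$$
\alpha_j=-\frac{q\,t_j}{\kappa_{q+1}}=\frac{2Z(j+1)Z(q-j)}{Z(q+1)}>2 .
$$

There are $(q-1)/2$ numbers $\alpha_j$, and they sum to $q$. The positive excesses $\alpha_j-2$ therefore sum to $1$. It follows that a subset sum of the $\alpha_j$ is an integer only if it equals $0$ or $q$. In particular it differs from $p$, and $k=q+1$ works. This proves Theorem 1(iii). ∎

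### C. Absence of a closed form

For every $n$, infinitely many $\kappa_q$ are nonzero, because $\ln(1-n+ne^t)$ is not a polynomial. By inclusion–exclusion over the prime factors of $q$, every fixed interval contains reduced fractions $p/q$ once $q$ is large. Hence the jumps are dense, and $s_{\rm T}$ is nowhere analytic.

Suppose that $s_{\rm T}$ satisfied an algebraic differential equation of order $r$. By Theorem 1(i), we may pass to an interval on which it is $C^r$. Among the nonzero real polynomials in $f,s_{\rm T},\dots,s_{\rm T}^{(r)}$ that vanish on some subinterval, choose $Q$ of least degree. Let $s_{\rm T}^{(j)}$ be the highest derivative that occurs in $Q$.

By minimality, $\partial Q/\partial s_{\rm T}^{(j)}$ is nonzero at some point of that subinterval. Near this point, $s_{\rm T}^{(j)}$ is an analytic function of $f$ and the lower derivatives. So $s_{\rm T}$ is analytic there, a contradiction. This proves Corollary 2. ∎

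## V. SUMMARY AND OUTLOOK

### A. Summary

The table compares the singularities of the three Page curves.

| Ensemble | Singular points | Order of the first discontinuous derivative |
|---|---|---|
| General pure states [2] | $f=\frac12$ | $1$ |
| Random Gaussian states [1,3] | $f=n,\ 1-n$ | $3$ |
| Plane-wave eigenstates, rational $n$ | every $f=p/q\ne n,\ 1-n$ | $2q-1$ |

The last two curves are numerically close [1], but only the former is piecewise elementary. The cancellation left open in Ref. [6] does not occur, because each jump is an integral of squared moduli.

### B. Outlook

We have not determined the local form of $s_{\rm T}$ at $f=n$ and $f=1-n$, which includes the half chain at half filling. These points are nonanalytic by Corollary 2, but our proof of Proposition 3 does not apply there. We have also not evaluated the numbers $a_{p/q}$.

It would be interesting to know whether similar singularities occur in higher dimensions, in interacting integrable chains, or in the dynamical Page curve of Ref. [20].

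## APPENDIX A: THERMODYNAMIC LIMIT

### 1. Existence and rate

Write $\mathcal L_c(K,\xi)$ to display the kernel. By Eq. (3), $S_A=\int\mathcal L_c(P,\lambda D)\,d\mu$. The formulas for $\partial_y\mathcal L$ and $\partial_y\Pi$ in Eq. (7) hold for any real projector, and they give
$$
|\mathcal L_c|\le\sum_x\xi_x^2 . \tag{A1}
$$
For $\|\xi\|_\infty\le|\lambda|$ and kernels $0\le K,K'\le1$ on a finite set, linear interpolation and Eq. (4) give
$$
|\mathcal L_c(K,\xi)-\mathcal L_c(K',\xi)|\le3e^{3|\lambda|}\|K-K'\|_1 . \tag{A2}
$$

Let $F_m=m^{-1}\mathbb E\mathcal L_c$ for the field $\lambda D$ restricted to $m$ consecutive sites. Divide a window of $m'$ sites into blocks of length $m$, and delete the entries of $K$ between different blocks. Since $|K_{xy}|\le1/|x-y|$, the deleted part satisfies
$$
\|\cdot\|_1\le\sqrt{m'}\,\|\cdot\|_2\le Cm'm^{-1/3}.
$$
Thus $|F_{m'}-F_m|\le Ce^{3|\lambda|}(m^{-1/3}+m/m')$. So $F_m$ has a limit $F$, and $|F_m-F|\le Ce^{3|\lambda|}m^{-1/3}$.

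The same block estimate holds for $P$, with distances measured around the ring, and $P_{xy}\to K_{xy}$ within each block. Hence $V^{-1}\mathbb E\mathcal L_c(P,\lambda D)\to F$. Only the law of the occupations in one block enters, so the limit is the same at fixed particle number. By Eq. (A1) and dominated convergence, the limit (1) exists and equals $\int F\,d\mu$.

For the standard profile take $m=\lceil\sqrt V\rceil$. Then
$$
|V^{-1}\mathbb E\mathcal L_c-F|\le C\min\big(e^{3|\lambda|}V^{-1/6},\lambda^2\big)\le CV^{-1/36}e^{|\lambda|/2}|\lambda|^{5/3}.
$$
The right side is $\mu$-integrable. The range $|\lambda|>\ln V$ contributes $O(V^{-1}\ln^2V)$ to $\int F\,d\mu$. This proves Eq. (9).

### 2. Chains with pairing

In Nambu form, $S_A=\frac12\operatorname{Tr}h(PU\Gamma U^\dagger P)$. Here $\Gamma=\bigoplus_x\mathrm{diag}(D_x,1-D_{-x})$, and $U=\bigoplus_xU_x$ is the Bogoliubov rotation. If $U_x$ is a piecewise continuous function of $x/V$, then
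$$
\|[P,U]\|_2^2=\sum_{x,y}|P_{xy}|^2\|U_x-U_y\|_2^2=o(V).
$$
By the Hoffman–Wielandt inequality and the uniform continuity of $h$, removing $U$ changes $S_A$ by $o(V)$. What remains is $\frac12\operatorname{Tr}h(P\Gamma P)=\operatorname{Tr}h(PDP)$.

## APPENDIX B: PROOF OF DELOCALIZATION

For integers $r\ge1$ put
$$
m_x(r)=\frac1r\sum_{|y-x|\le r}|\psi_y|^2,\qquad \rho_x=\Pi_{xx},\qquad \ell_0=\lceil\ln^3V\rceil .
$$
By Eq. (4), $|\psi_x-u(x)|\le V^C/(1+\operatorname{dist}(x,\Lambda))$. So there is a constant $M_1$ such that $m_x(r)\le8\pi$ unless both $r$ and $\operatorname{dist}(x,\Lambda)$ are below $V^{M_1}$. We therefore consider only sites and intervals within distance $V^{M_1+1}$ of $\Lambda$. There are polynomially many, so union bounds preserve overwhelming probability.

The proof has four steps:

1. We bound the off-diagonal entries of $\Pi$.
2. We show that many $\rho_x$ stay away from $0$ and $1$.
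3. We deduce that no single site dominates a long interval.
4. We propagate the bound on $m_x(r)$ to small $r$ by concentration.

### 1. Off-diagonal bounds

Let $J$ be an interval of integers. The matrix $((x-y)\Pi_{xy})_{x,y\in J}$ has rank at most $2$, by Eq. (6). It is the commutator of a contraction with the centered position operator, so its norm is at most $|J|$. Hence
$$
\sum_{x,y\in J}(x-y)^2\Pi_{xy}^2\le2|J|^2. \tag{B1}
$$
If $x$ ranges over an interval of length at most $r$, and $r\le|y-x|<2r$, all sites involved lie in an interval of length $5r$. The sum of these $\Pi_{xy}^2$ is therefore at most $50$. Summing over dyadic $r$ gives
$$
\sum_{x\in J,\ y\notin J}\Pi_{xy}^2\le C\ln V,\qquad \sum_{x,y\in J,\ |x-y|\ge k}\Pi_{xy}^2\le\frac{200|J|}k. \tag{B2}
$$
In the first sum, distances beyond a large power of $V$ are handled by $|\Pi_{xy}|\le V^C/|x-y|$. These bounds hold for every field supported in $\Lambda$ and bounded by $M\ln V$.

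### 2. Absence of freezing

We claim that, with overwhelming probability, all modifications satisfy
$$
\sum_{x\in J}\rho_x(1-\rho_x)\ge c|J|\qquad\text{whenever }|J|\ge\ell_0. \tag{B3}
$$
By Eq. (7), $\sum_x|\partial_y\rho_x|=2\rho_y(1-\rho_y)\le1$. A modification thus changes the left side by $O(\ln V)$, and we may assume $\xi=\lambda\chi D$.

Along the path $\theta\xi$, Eq. (7) and $\Pi^2=\Pi$ give
$$
\frac d{d\theta}\sum_{x\in J}\rho_x=\sum_{x\in J,\ y\notin J}(\xi_x-\xi_y)\Pi_{xy}^2 .
$$
By Eq. (B2), it follows that $\sum_{x\in J}\rho_x=f|J|+O(\ln^2V)$.

For $\lambda\ge0$, call a site *heavy* if $D_x=1$. For $\lambda<0$, call it heavy if $D_x=0$. The other sites are *light*. The heavy sites have mean density $n_*\in\{n,1-n\}$. By Hoeffding's inequality, with overwhelming probability their density in every $J$ with $|J|\ge\ell_0$ is within $|f-n_*|/2$ of $n_*$.

Fix a rapidly decaying sequence $v$ with $v_0=1$ that belongs to $\operatorname{Ran}K$ for all $f\in I$. If $x$ is heavy, then $\xi_y-\xi_x\le1$ for $|y-x|\le V^{1/4}$, and $\xi_y-\xi_x\le\ln V$ for all $y$. Since $\Pi$ projects onto $e^{\xi/2}\operatorname{Ran}K$,
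$$
\rho_x\ge\Big(\sum_ye^{\xi_y-\xi_x}|v_{y-x}|^2\Big)^{-1}\ge c .
$$
Likewise $1-\Pi$ projects onto $e^{-\xi/2}\operatorname{Ran}(1-K)$, so $1-\rho_x\ge c$ at light sites.

If $f<n_*$, the sum of $1-\rho_x$ over the heavy sites of $J$ is at least $(n_*-f)|J|/4$. If $f>n_*$, the sum of $\rho_x$ over the light sites is at least $(f-n_*)|J|/4$. Either case gives Eq. (B3). This is the only place where we use $f\ne n,1-n$.

### 3. Hole filling

Regard $\psi_x$ as a vector $\boldsymbol\psi_x\in\mathbb R^2$, and let $\nu(J)=\sum_{x\in J}\boldsymbol\psi_x\boldsymbol\psi_x^{\mathsf T}$. The Cauchy–Binet formula and Eq. (6) give
$$
\det\nu(J)=\pi^2\sum_{x<y\ \text{in}\ J}(x-y)^2\Pi_{xy}^2 .
$$
On the event (B3), we claim that
$$
c|J|\le\sqrt{\det\nu(J)}\le\pi|J|\qquad(|J|\ge\ell_0). \tag{B4}
$$

The upper bound is Eq. (B1). For the lower bound, use $\rho_x(1-\rho_x)=\sum_{y\ne x}\Pi_{xy}^2$. By Eqs. (B2) and (B3), for a large constant $k$, the pairs in $J$ with $0<|x-y|<k$ have $\sum\Pi_{xy}^2\ge c|J|$. These pairs split into $2k$ families of disjoint pairs, and one family has $\sum|\Pi_{xy}|\ge c'|J|$. By Minkowski's inequality, $\sqrt{\det}$ is superadditive on positive semidefinite $2\times2$ matrices. Each pair contributes at least $\pi|\Pi_{xy}|$, which proves Eq. (B4).

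Let $3J$ be the concentric interval of triple length, and let $J'$ be one of its outer thirds. We have $\nu(J')\le\nu(3J)$, and the two determinants are comparable by Eq. (B4). Therefore $\nu(J')\ge c_1\nu(3J)$, and so $\nu(J)\le(1-c_1)\nu(3J)$. Iterating and taking traces, we find $\gamma\in(0,1]$, independent of $V$, such that
$$
\ell_0m_y(\ell_0)\le C\ell_0^\gamma r^{1-\gamma}m_y(r)\qquad(r\ge\ell_0). \tag{B5}
$$

Now define
$$
w_y=\frac{|\psi_y|^2}{\rho_y(1-\rho_y)} .
$$
By Eq. (7), the numerator and the denominator both have logarithmic derivative $1-2\rho_y$ in $\xi_y$. Thus $w_y$ does not depend on $\xi_y$.

For $J=[y-\ell_0,y+\ell_0]$, Eq. (6) gives
$$
\rho_y(1-\rho_y)\ge\frac{1}{\pi^2\ell_0^2}\sum_{x\in J}(\operatorname{Im}\psi_x\bar\psi_y)^2\ge\frac{|\psi_y|^2}{\pi^2\ell_0^2}\,\frac{\det\nu(J)}{\operatorname{Tr}\nu(J)} .
$$
Together with Eq. (B4), this yields
$$
w_y\le C\ell_0m_y(\ell_0). \tag{B6}
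$$

### 4. Induction over scales

For $z=x+i\eta$ with $\eta>0$, let $\sigma(z)=\varphi(z)/\varphi^\#(z)$. Equation (5) with $z'=\bar z$ shows that $|\varphi^\#(z)|>|\varphi(z)|$, and that
$$
1-|\sigma|^2=\frac1\pi\sum_y\frac{\eta}{|z-y|^2}\,|\psi_y-\sigma\bar\psi_y|^2 .
$$
Consequently,
$$
|\sigma(x+i\eta)|\le\tfrac12\quad\Longrightarrow\quad m_x(\eta)\le8\pi. \tag{B7}
$$
Equations (5) and (7) also give
$$
\partial_y\sigma=\frac{(\psi_y-\sigma\bar\psi_y)^2}{2\pi i(z-y)},\qquad\text{so}\qquad|\partial_y\sigma|\le\frac{w_y}{|z-y|}\,\partial_y\rho_y. \tag{B8}
$$
Any change of the single value $\xi_y$ therefore moves $\sigma$ by at most $w_y/|z-y|$.

Let $H(\ell)$ be the following statement: for each profile, with overwhelming probability, all modifications satisfy $m_x(r)\le8\pi$ for all $x$ and all $r\ge\ell$. We know $H(V^{M_1})$. Fix $0<\epsilon<1$ and put $\delta=\gamma\epsilon/10$. We show that $H(\ell V^\delta)$ implies $H(\ell)$ when $\ell\ge V^\epsilon$.

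The hypothesis gives $m_x(r)\le CV^\delta$ for $r\ge\ell$. By Eqs. (B5) and (B6) and a dyadic decomposition, with overwhelming probability all modifications satisfy, for $\eta\ge\ell$,
$$
\max_{y\in\Lambda}\frac{w_y}{|z-y|}\le V^{-8\delta},\qquad\sum_{y\in\Lambda}\frac{w_y}{|z-y|}\le V^{2\delta}. \tag{B9}
$$

*Fluctuations.* Let $\Delta_y\sigma$ be the change of $\sigma$ when $D_y$ is flipped. The moment form of the Efron–Stein inequality [16] states that, for $k\ge2$,
$$
\|\sigma-\mathbb E\sigma\|_{L^k}\le C_k\Big\|\Big(\sum_y|\Delta_y\sigma|^2\Big)^{1/2}\Big\|_{L^k}.
$$
By Eq. (B9), the sum is at most $V^{-6\delta}$ with overwhelming probability. It is always at most $CV^M$. Markov's inequality now gives $|\sigma-\mathbb E\sigma|\le V^{-2\delta}$ with overwhelming probability.

*Mean.* Let $\sigma_t$ correspond to the profile $\chi(\cdot-t)$. Translation gives
$$
\mathbb E\sigma_1(z+1)=e^{2\pi if}\,\mathbb E\sigma_0(z).
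$$
Cauchy's estimate gives $|\sigma_1(z+1)-\sigma_1(z)|\le1/\eta$. Equations (B8) and (B9), applied to each translated profile, give $\mathbb E|\partial_t\sigma_t(z)|\le V^{3\delta-1/2}$. Hence $(1-e^{2\pi if})\,\mathbb E\sigma_0(z)\to0$, and so $\mathbb E\sigma\to0$.

*Conclusion.* A modification moves $\sigma$ by at most $MV^{-8\delta}$. So $|\sigma|\le\frac12$ for all modifications, with overwhelming probability, and Eq. (B7) gives $H(\ell)$. After finitely many steps we reach $H(V^\epsilon)$, which implies $|\psi_x|^2\le8\pi\lceil V^\epsilon\rceil$. This proves Proposition 3. ∎

## APPENDIX C: DIAGRAMMATIC EXPANSION OF THE DERIVATIVES

All profiles from here on are supported within a polynomial distance of the origin. By Eq. (4), every fixed derivative in $f$ and $\lambda$ of the quantities below is then bounded by a power of $V$. The interpolation inequality
$$
\|F'\|_\infty\le C\big(\|F\|_\infty+\|F\|_\infty^{1/2}\|F''\|_\infty^{1/2}\big)
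$$
shows that derivatives of negligible terms are negligible.

### 1. Definition and bounds

Let $(\omega_x)$ be independent, identically distributed site variables. A *diagram* $G$ with vertices $x_1,\dots,x_k$ is a product of the following factors:

- For each vertex, a weight $[\lambda\chi(x_i)]^{d_i}c_i(\omega_{x_i})$, with an integer $d_i\ge1$ and a bounded function $c_i$.
- *Edges* $\Pi_{x_ix_j}$, where loops are allowed.
- *Legs* $\psi_{x_i}$ or $\bar\psi_{x_i}$.

At each vertex, the number of legs plus edge ends must be even. Every edge and leg is evaluated in its own field, of the form
$$
\xi_y=\lambda\chi(y)\Big[g(\omega_y)+\sum_i\delta_{yx_i}g_i(\omega_y)\Big]. \tag{C1}
$$
Here $g$ takes values in $\{0,1\}$ and has mean $n$, and the $g_i$ are real and bounded. For large $M$, such a field is a modification in the sense of Proposition 3.

The value of a diagram is $\langle G\rangle=\sum_{x_1,\dots,x_k}\mathbb EG$. Its *charge* is half the number of legs $\psi$ minus half the number of legs $\bar\psi$. By the evenness condition, each connected component has integer charge.

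A *sum of diagrams* is a finite sum of values, possibly integrated over auxiliary parameters in $[0,1]$, with uniformly bounded $c_i$ and $g_i$. The graphs and the functions $c_i,g,g_i$ constructed below do not depend on $f$, $\lambda$, $\chi$, or $V$. A Kronecker delta between two vertices is understood to merge them.

We use one observation repeatedly. By Eq. (7), applying $\partial_y$ to an edge or a leg attaches $y$ to the diagram. This preserves connectedness, evenness, and the numbers of both kinds of legs.

**Lemma 5.** *Let $G$ be connected, with charge $m$. For the standard profile, $\partial_\lambda^j\langle G\rangle\prec V$ for every $j$. For any profile, $\langle G\rangle$ is negligible when $\operatorname{dist}(mf,\mathbb Z)\ge V^{-1/4}$, and $\mathbb Eb$ is negligible.*

*Proof.* By Proposition 3 and Eq. (6), with overwhelming probability all legs are at most $V^\epsilon$ and all edges are at most $V^{2\epsilon}/(1+|x_i-x_j|)$. The exceptional event contributes a negligible amount. Summing along a spanning tree bounds $\langle G\rangle$ by $V^{C\epsilon}$ times the size of the support. A derivative in $\lambda$ either acts on a weight or attaches a vertex with a bounded weight. This proves the first claim.

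Let $\langle G\rangle_t$ be the value for the profile $\chi(\cdot-t)$. Each derivative in $t$ acts in the same way and gains a factor $V^{-1/2}$. Hence $\partial_t^j\langle G\rangle_t\prec V^{M-j/2}$. On the other hand, $\langle G\rangle_{t+1}=e^{2\pi imf}\langle G\rangle_t$. Taking the $j$th finite difference in $t$ gives
$$
|e^{2\pi imf}-1|^j\,|\langle G\rangle|\prec V^{M-j/2}.
$$
As $j$ is arbitrary, the second claim follows. Since $\partial_yb=\psi_y^2$, the same argument applies to $\mathbb Eb$, with $m=1$. ∎

### 2. Factorization

**Lemma 6.** *Let $G$ have two connected components $G_1$ and $G_2$. Then $\langle G\rangle-\langle G_1\rangle\langle G_2\rangle$ is a sum of connected diagrams with the same numbers of legs $\psi$ and $\bar\psi$ as $G$. In $\langle G_1\rangle$ and $\langle G_2\rangle$, the terms $g_i$ belonging to the other component are omitted.*

*The same holds if one or both components are replaced by $b$ or $\bar b$ in a field (C1), counted as two legs $\psi$ or $\bar\psi$, respectively.*

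*Proof.* First multiply the terms $g_i$ that are to be omitted by $\theta\in[0,1]$. The derivative in $\theta$ applies $\lambda\chi(x_i)g_i(\omega_{x_i})\partial_{x_i}$ to a factor of the other component. This gives connected diagrams.

It remains to treat the covariance of the two components, summed over their vertices. Call these sums $F_1(\omega)$ and $F_2(\omega)$. Let $\omega'$ be an independent copy of $\omega$, and let $U_y$ be independent and uniform on $[0,1]$. Put $\omega^\theta_y=\omega'_y$ if $U_y<\theta$, and $\omega_y^\theta=\omega_y$ otherwise. Differentiating $\mathbb E[F_1(\omega)F_2(\omega^\theta)]$ in $\theta$ and symmetrizing gives the covariance identity of Ref. [17]:
$$
\mathbb E[F_1F_2]-\mathbb EF_1\,\mathbb EF_2=\frac12\int_0^1d\theta\sum_y\mathbb E\big[\Delta_yF_1(\omega)\,\Delta_yF_2(\omega^\theta)\big].
$$
Here $\Delta_y$ is the value with the $y$th variable set to $\omega_y$, minus the value with it set to $\omega_y'$.

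Take $(\omega_y,\omega'_y,U_y)$ as the new site variables. In each of the two factors, split the vertex sum according to which vertices equal $y$. The indicators are polynomials in Kronecker deltas.

- If some vertex equals $y$, both terms of $\Delta_y$ are connected diagrams containing $y$.
- Otherwise only the field values at $y$ change. Interpolate them linearly. Then $\Delta_y$ becomes an integral of derivatives $\partial_y$, with weights equal to $\lambda\chi(y)$ times bounded functions. The fields keep the form (C1), with $y$ as a new vertex.

In both cases $y$ is attached to the component. The product of the two factors is therefore connected. A factor $b$ is treated by the second case, using $\partial_yb=\psi_y^2$. ∎

### 3. Differentiation in the subsystem fraction

Let $\mathcal C_r$ be the set of sums of connected diagrams with $r$ legs $\psi$ and $r$ legs $\bar\psi$.

**Lemma 7.** *The $f$-derivative of an element of $\mathcal C_r$ is the sum of an element of $\mathcal C_{r+1}$, a negligible term, and a sum of products $\langle G_+\rangle\langle G_-\rangle$, possibly integrated over parameters. In each product, $G_\pm$ are connected and have charges $\pm m$, where $1\le m\le(r+1)/2$.*

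*Proof.* Apply Eq. (8) to a connected diagram. By Lemma 6, the terms containing $b$ or $\bar b$ give elements of $\mathcal C_{r+1}$ and products containing $\mathbb Eb$ or its conjugate. These products are negligible.

The terms $i\pi x\psi_x$ and their conjugates multiply the diagram by $i\pi\sum_ie_ix_i$. Here $e_i$ is the number of legs $\psi$ minus the number of legs $\bar\psi$ at vertex $i$. Choose a spanning tree. Since $\sum_ie_i=0$,
$$
\sum_ie_ix_i=\sum_{(i,j)\in\text{tree}}e_{ij}(x_i-x_j),
$$
where $e_{ij}$ is the sum of the $e_l$ on the side of $i$. Put $e_{ij}=0$ for edges outside the tree.

Now use Eq. (6) and add the derivatives of the edges. The result is a sum over edges, in which $\Pi_{x_ix_j}$ is replaced by
$$
\tfrac12(1+e_{ij})\,\psi_{x_i}\bar\psi_{x_j}+\tfrac12(1-e_{ij})\,\bar\psi_{x_i}\psi_{x_j}. \tag{C2}
$$
If the diagram stays connected, the result lies in $\mathcal C_{r+1}$.

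Otherwise, the component of $i$ has charge $(e_{ij}+1)/2$ in the first term of Eq. (C2), and $(e_{ij}-1)/2$ in the second. A split into two neutral components thus has coefficient zero. There are $r+1$ legs of each kind, so the charge is at most $(r+1)/2$ in modulus. Lemma 6 finishes the proof. ∎

### 4. Resulting formula

By Eq. (8) and Lemmas 5 and 6, $\partial_f^2\Phi=-\mathbb E|b|^2$ lies in $\mathcal C_2$ up to a negligible term. Apply Lemma 7 repeatedly. If $I$ contains no fraction with denominator at most $r/2$, all the products are negligible by Lemma 5. We get
$$
\partial_f^r\Phi=X_r+\text{negligible},\qquad X_r\in\mathcal C_r .
$$
For the standard profile this implies $\partial_\lambda^2\partial_f^r\Phi\prec V$. Since $b=O(\lambda)$, the function $\partial_f^r\Phi$ vanishes to second order at $\lambda=0$. This proves Proposition 4(i).

On a small interval around $p/q$, the same holds up to $r=2q-1$. One further derivative gives, for every profile,
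$$
\partial_f^{2q}\Phi=X_{2q}+Y+\text{negligible}, \tag{C3}
$$
where $Y$ is a sum of products $\langle G_+\rangle\langle G_-\rangle$ with charges $\pm q$.

## APPENDIX D: EVALUATION OF THE RESONANT TERM

We show that, for the standard profile $\chi$,
$$
\mathcal E=Y+q^{2q-1}|\mathbb Eb^q|^2\quad\text{is negligible}. \tag{D1}
$$
The diagrams in Eq. (C3) do not depend on the profile. We can therefore identify $Y$ by evaluating a second profile in two ways.

Take the profile $\chi+\chi(\cdot-L)$, where $L\in[V^k,3V^k]$ is an integer and $k$ is large. Denote its averaged log-determinant by $\Phi_L$, and put $\zeta^{1/2}=e^{i\pi fL}$. Below, exponents $C$ depend on $q$ but not on $k$.

### 1. Evaluation by diagrams

The block of $K$ that couples the two copies is
$$
Q_{xy}=\frac{\zeta^{1/2}\bar u(x)u(y)-\zeta^{-1/2}u(x)\bar u(y)}{2\pi i(L+y-x)},
$$
where $x$ and $y$ lie in the support of $\chi$. Its norm is $O(V/L)$.

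By Eq. (4), edges and legs within one copy equal their single-copy values up to $O(V^C/L)$. Edges between the copies are $O(V^C/L)$. A connected diagram of charge $m$ therefore has the value $(1+\zeta^m)\langle G\rangle+O(V^C/L)$. Equation (C3) gives
$$
\partial_f^{2q}(\Phi_L-2\Phi)=(\zeta^q+\zeta^{-q})\,Y+O(V^C/L). \tag{D2}
$$

### 2. Direct evaluation

Let primes and double primes refer to the two independent copies, each placed at the origin. Taking a Schur complement gives
$$
\mathcal L-\mathcal L'-\mathcal L''=-\sum_{j\ge1}\frac1j\operatorname{Tr}(T'QT''Q^{\mathsf T})^j=\sum_{j\ge1}L^{-2j}\sum_{|m|\le j}\zeta^mc_{jm}(f,1/L).
$$
The coefficients $c_{jm}$ are analytic in $1/L$ for $|1/L|\le c/V$. There they are bounded by $V^{Cj}$, together with their first $2q$ derivatives in $f$. The highest harmonic at order $j=q$ has
$$
c_{qq}(f,0)=-\frac1q\,(2\pi i)^{-2q}\,(\bar b'b'')^q .
$$

Apply $\partial_f^{2q}$. Powers of $L$ are gained only when a derivative acts on $\zeta^m$. The terms with $j>q$ or $m=0$ therefore sum to $O(V^C/L)$. Expanding the others in $1/L$ and averaging, we find
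$$
\begin{aligned}
\partial_f^{2q}(\Phi_L-2\Phi)={}&-q^{2q-1}(\zeta^q+\zeta^{-q})\,|\mathbb Eb^q|^2\\
&+\sum_{0<|m|<q}\zeta^mP_m(L)+O(V^C/L),
\end{aligned}\tag{D3}
$$
where the $P_m$ are polynomials of degree less than $2q$.

### 3. Comparison

Subtract Eq. (D3) from Eq. (D2). Let $\mathsf S$ be the shift $L\to L+1$, and apply
$$
\prod_{m=1}^{q-1}\big(\mathsf S+\mathsf S^{-1}-2\cos2\pi mf\big)^{2q}.
$$
This operator annihilates every term $\zeta^mP_m(L)$. It multiplies $\zeta^q+\zeta^{-q}$ by
$$
\prod_{m=1}^{q-1}(2\cos2\pi qf-2\cos2\pi mf)^{2q},
$$
which is bounded away from zero near $p/q$. Hence $\cos(2\pi qfL)\,\mathcal E=O(V^{C-k})$ for $L$ at distance at least $2q^2$ from the ends of its range.

Choose such an $L$ for which $2L$ is also allowed. For every angle $\vartheta$, one of $|\cos\vartheta|$ and $|\cos2\vartheta|$ is at least $\frac12$. So $\mathcal E=O(V^{C-k})$. Since $k$ is arbitrary, Eq. (D1) follows.

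By Lemma 5, $\partial_\lambda^jY\prec V^2$, and $Y$ is negligible for $|f-p/q|\ge V^{-1/4}$. Equation (D1) transfers both statements to $|\mathbb Eb^q|^2$. Equations (C3) and (D1) show that the left side of Eq. (10) equals $X_{2q}$ up to a negligible term. Both this left side and $|\mathbb Eb^q|^2$ vanish to second order at $\lambda=0$. Applying the bounds to their second $\lambda$-derivatives supplies the factors $\lambda^2$. This proves Proposition 4(ii). ∎
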